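# Optimal Random TSP Tours Keep at Least One Nearest Neighbor in Twenty

Claude

*Autonomous unpublished manuscript*

## Abstract

The nearest-neighbor density $\rho_n$ is the fraction of $n$ cities that an optimal traveling salesman tour joins to their nearest neighbor. For uniform cities in the unit square, Li and Zhang stated the asymptotic bound $\rho_n\ge(27-32\beta)/7$, where $\beta$ is the Euclidean TSP constant. This expression is negative at every proved upper bound for $\beta$, and its derivation contains an unjustified averaging step. We prove the asymptotic bound $\rho_n\ge(0.9153-\beta)/0.6771$. With the known estimate $\beta\le0.8810$, this gives $\rho_n>1/20$ unconditionally. The result holds for every probability density in the plane and fails with exponentially small probability. We also bound the density of all short tours simultaneously. At the simulated value $\beta\approx0.7124$ our results give $0.373$, so they do not recover the figure $0.6005$ announced by Li and Zhang.

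## 1 Introduction

The traveling salesman problem (TSP) asks for a shortest cycle through a given set of cities. Independent random points in the plane are its standard probabilistic model, and they supply most of the training data for learning-based solvers. The length of the optimal tour in this model has been studied since the work of Beardwood, Halton and Hammersley [1]. Much less is known about which edges the tour uses.

Li and Zhang [11] observed that about 87% of the cities are adjacent to their nearest neighbor on the optimal tour. They argued that this teaches neural solvers to be too greedy. Their Theorem 1 supports the observation with a lower bound that is positive exactly when $\beta<27/32=0.84375$. However, the best proved upper bound is $\beta\le0.8810$ [3]. Even if the theorem is accepted as stated, it therefore needs a simulated value of $\beta$ to give any information.

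In this paper, we prove an explicit positive lower bound that uses no simulated quantity. To our knowledge, it is the first such bound. It applies to every density, including the normal distribution examined experimentally in [11].

## 2 Overview

We add a penalty to each nearest-neighbor edge and bound the penalized tour length from below, one city at a time. Two geometric facts take this bound past $0.8810$. First, an omitted nearest-neighbor edge is lost at both of its ends. Second, a city that skips its nearest neighbor cannot make a large detour, because moving it next to that neighbor would shorten the tour. Both effects reduce to integrals that can be bounded by hand.

Section 3 states the results, Section 4 gives the local inequalities behind them, and Section 5 describes their limits. The proofs are in the Appendix.

## 3 The nearest-neighbor density

### 3.1 From tour length to the nearest-neighbor density

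All instances have at least five cities and distinct pairwise distances. The second condition holds almost surely for samples from a density. For a city $x$, let $y_i(x)$ be its $i$-th nearest neighbor and put $r_i(x)=|x-y_i(x)|$. We write $L(\tau)$ for the length of a tour $\tau$, and $x\sim z$ when $x$ and $z$ are adjacent on it.

**Definition 1 (Nearest-neighbor density [11]).** For a tour $\tau$ through $n$ cities, let
$$\rho(\tau)=\frac1n\,\#\{x: x\sim y_1(x)\}.$$
We denote by $\rho_n$ the smallest value of $\rho(\tau)$ over the optimal tours.

**Definition 2.** A tour is *relocation-optimal* if it cannot be shortened by removing one city and inserting it elsewhere. Every optimal tour has this property.

Let $L_n$ be the optimal length for $n$ independent uniform cities in $[0,1]^2$. We use the following known results.

- $L_n/\sqrt n\to\beta$ almost surely and in mean [1, 15].
- There is an absolute constant $C$ such that $\mathbb P(|L_n-\mathbb EL_n|\ge t)\le Ce^{-t^2/C}$ for all $n$ and all $t>0$ [14].
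- $\beta<0.9038$ [2] and, more recently, $\beta\le0.8810$ [3, Theorem 2]. Both bounds are deterministic and computer-assisted.

Simulations suggest that $\beta\approx0.7124$ [8].

The argument of [11] starts from the valid inequality
$$2L(\tau)\ \ge\ \sum_x\bigl(r_1(x)+r_2(x)\bigr)+\sum_{x\not\sim y_1(x)}\bigl(r_3(x)-r_1(x)\bigr).\tag{1}$$
It then treats the last sum as $(1-\rho(\tau))\sum_x(r_3(x)-r_1(x))$, which leads to $(27-32\beta)/7$.

**Remark 1.** This replacement requires the cities that skip their nearest neighbor to have at least the average gap $r_3-r_1$. That is not proved in [11], and one expects the opposite, since skipping is cheapest when the gap is small. Inequality (1) does give $(27-32\beta)/7$ for the density *weighted* by $r_3-r_1$. We do not use Theorem 1 of [11].

### 3.2 A lower bound under every density

Put
$$\Phi(b)=\max\left\{\frac{0.9153-b}{0.6771},\ \frac{0.802-b}{0.24}\right\}.$$

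**Theorem 1.** *Let the cities be sampled independently from any probability density on $\mathbb R^2$. There is $c>0$, depending on the density, such that for all large $n$,*
$$\mathbb P\bigl(\rho_n<\Phi(\beta)\bigr)\le e^{-cn}.$$
*Consequently, almost surely,*
$$\liminf_{n\to\infty}\rho_n\ \ge\ \Phi(\beta)\ >\ \frac1{20}.$$

**Remark 2.** The density need not be bounded, continuous or compactly supported. The estimate from [3] is used only in the last inequality. The estimate from [2] gives $1/60$ in place of $1/20$. We have $\Phi(b)>(27-32b)/7$ for every $b\ge0.81$. Table 1 compares the two expressions.

**Table 1.** The two bounds at different values of the TSP constant.

| $b$ | Status | $(27-32b)/7$ | $\Phi(b)$ |
|---|---|---|---|
| 0.9038 | proved upper bound [2] | $-0.274\ldots$ | $0.0169\ldots$ |
| 0.8810 | proved upper bound [3] | $-0.170\ldots$ | $0.0506\ldots$ |
| 0.7124 | simulation [8] | $0.600\ldots$ (see Remark 1) | $0.373\ldots$ |

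### 3.3 Tours produced by arbitrary solvers

The method also applies to tours that are not optimal.

**Theorem 2.** *Let the cities be independent and uniform in $[0,1]^2$. There is $c>0$ such that, for all large $n$, the following holds with probability at least $1-e^{-cn}$. Every tour $\tau$ satisfies*
$$\frac{L(\tau)}{\sqrt n}+0.24\,\rho(\tau)\ge0.802,\qquad \frac{L(\tau)}{\sqrt n}+0.6771\,\rho(\tau)\ge0.9005,$$
*and every relocation-optimal tour satisfies*
$$\frac{L(\tau)}{\sqrt n}+0.6771\,\rho(\tau)\ge0.9153.$$

**Remark 3.** Since $1.02\times0.8810<0.9005$, any solver with an asymptotic optimality gap of at most 2% must join a positive fraction of the cities to their nearest neighbor.

## 4 Local certificates

### 4.1 Three inequalities at a city

Set
$$a_1=\frac{0.85}{2\sqrt\pi}<0.24,\qquad a_2=a_3=a=\frac{1.2}{\sqrt\pi}<0.6771,$$
and let $\nu(x,z)=\mathbf 1\{z=y_1(x)\}+\mathbf 1\{x=y_1(z)\}$.

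Fix a city $x$, and abbreviate $y_i=y_i(x)$, $r_i=r_i(x)$ and $d=|y_2-y_3|$. Let $F$ be the event that
$$r_2+r_3-d>2r_1,\qquad d<r_3,\qquad \min\{d,\,|y_2-y_1|\}<r_2.\tag{2}$$
Writing $t_+=\max\{t,0\}$, define
$$\begin{aligned}
g_1(x)&=r_1+r_2+\min\{r_3-r_1,\,2a_1\},\\
g_2(x)&=2r_4-\sum_{i=1}^3\bigl(r_4-r_i-a\,\nu(x,y_i)\bigr)_+,\\
g_3(x)&=g_2(x)+(r_4-r_3)\mathbf 1_F.
\end{aligned}$$
These quantities do not depend on the tour, and $|g_j|\le3r_4$. The tour enters through
$$m_1(x)=2\cdot\mathbf 1\{x\sim y_1\},\qquad m_2(x)=m_3(x)=\sum_{z\sim x}\nu(x,z).$$
For each $j$,
$$\sum_xm_j(x)=2n\rho(\tau).\tag{3}$$

**Lemma 3.** *For $j=1,2$, every tour and every city $x$ satisfy*
$$\sum_{z\sim x}\min\{|x-z|,\,r_4\}+a_jm_j(x)\ \ge\ g_j(x).$$
*For relocation-optimal tours this also holds with $j=3$.*

### 4.2 Their averages

**Proposition 4.** *Add the origin to a Poisson process of intensity one in the plane, and evaluate $g_j$ at the origin. Then $\mathbb Eg_j>2\gamma_j$, where*
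$$\gamma_1=0.802,\qquad\gamma_2=0.9005,\qquad\gamma_3=0.9153.$$

The certificate $g_1$ repairs the argument based on (1). The certificates $g_2$ and $g_3$ add the two geometric facts of Section 2, and they give the unconditional bound.

## 5 Limitations: how close is the bound to the observed value?

The constant $1/20$ is far below the observed value of about $0.87$. Much of the loss comes from the upper bound on $\beta$: lowering that bound by $0.01$ raises ours by more than $0.014$.

Even with $\beta=0.7124$, Theorem 1 gives only $0.373$. At that value we neither prove nor refute the inequality stated in [11]. We also do not address Conjecture 2 of that paper.

## 6 Related works

**Bounds on the TSP constant.** Charging each city for its two nearest neighbors gives $\beta\ge5/8$ [1]. Steinerberger [16], Gaudio and Jaillet [6], and Dong and Cao [3] refined this by studying small clusters. The last of these papers reaches $0.6421$. The upper bounds in [2, 3] refine the strip construction of [1]. The certificate $g_2$ is an instance of the classical duality for degree constraints, in the spirit of the vertex weights of Held and Karp [7].

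**The edges of optimal tours.** The statistic $\rho_n$, and the idea of bounding it through the tour length, are due to Li and Zhang [11]. Percus and Martin [13] measured the frequencies of neighbor ranks in the random-link model. Frieze and Pegden [5] use rare local configurations to force the behavior of optimal tours. Their technique should give some positive lower bound on $\rho_n$, but not one of useful size.

Excluding edges by local improvements is standard; see Zhong [17] for a probabilistic analysis. The two-disc geometry of mutual nearest neighbors is classical [4], as is the patching argument in Appendix A.1 [9, 15].

## 7 Conclusion

For every density in the plane, a large optimal tour joins more than 5% of the cities to their nearest neighbor, with exponentially high probability. Changing to another fixed sampling density therefore cannot remove these edges from large training instances. The certificates used here involve only four neighbors of each city. Larger ones, evaluated by computer, are a natural route to better constants.

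## A Appendix

Sections A.1 and A.2 use Lemma 3 and Proposition 4, which are proved independently in A.3 and A.4. The letter $C$ denotes absolute constants. An event is *overwhelming* if its failure probability is exponentially small in the number of cities.

### A.1 Proof of Theorem 1

**Proof.** Fix $j\in\{1,2,3\}$ and $\varepsilon>0$. Since $|g_j|\le3r_4$, we can choose $K$ such that, in the Poisson model,
$$\mathbb E[g_j\mathbf 1\{r_4\le K\}]>\mathbb Eg_j-\varepsilon.$$

**Step 1: uniform samples.** Let $Q$ be a square of area $N$. For a finite set $P\subset Q$, put
$$S(P)=\sum_{x\in P,\ \operatorname{dist}(x,\partial Q)>2K}g_j(x)\mathbf 1\{r_4(x)\le K\}.$$
Each summand is at most $3K$ in absolute value, and it depends only on the points within distance $2K$ of $x$.

Adding a point $z$ can change the summand at $x$ in only three cases:

- $x=z$;
- $z$ becomes one of the four nearest neighbors of $x$;
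- $z$ becomes the nearest neighbor of one of those neighbors.

A point is among the $i$ nearest neighbors of at most $6i$ others, as one sees by dividing the plane around it into six $60^\circ$ sectors. Hence moving one point changes $S$ by at most $CK$.

Let $U$ consist of $N$ independent uniform points in $Q$. Around a point at distance more than $2K$ from $\partial Q$, the other points within distance $2K$ converge in total variation to a unit Poisson process as $N\to\infty$. Thus $\mathbb ES(U)/N\to\mathbb E[g_j\mathbf 1\{r_4\le K\}]$. Write $L^*$ for the optimal tour length. The bounded differences inequality [12] and the results quoted in Section 3.1 show that the event
$$S(U)\ge(\mathbb Eg_j-2\varepsilon)N,\qquad L^*(U)\le(\beta+\varepsilon)N\tag{4}$$
is overwhelming.

**Step 2: the optimal tour inside a square.** Let $\tau$ be an optimal tour of a set $P\subset\mathbb R^2$ in general position with respect to $Q$. Let $\ell$ be the length of the part of $\tau$ inside $Q$. We claim that
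$$\ell\le L^*(P\cap Q)+9\sqrt N.\tag{5}$$
This is clear if $\tau$ does not cross $\partial Q$. Otherwise, delete the part of $\tau$ inside $Q$. Add $\partial Q$, and a second copy of every other arc between consecutive crossing points, whose number is even. Then add an optimal tour of $P\cap Q$ and two copies of a shortest segment joining it to $\partial Q$. The resulting graph is connected and has even degrees, so an Euler circuit shortcuts to a tour of $P$. The added length is at most the right side of (5), and the claim follows from optimality.

If $x$ contributes to $S(P\cap Q)$, then $g_j(x)$ is the same in $P$ and in $P\cap Q$. Moreover, $\min\{|x-z|,r_4(x)\}$ is at most the length of the edge $xz$ inside $Q$. Summing Lemma 3 over these cities and using (5) gives
$$a_j\sum_{x\in P\cap Q}m_j(x)\ \ge\ S(P\cap Q)-2L^*(P\cap Q)-18\sqrt N.\tag{6}$$

**Step 3: an arbitrary density.** Let $P$ be the sample, drawn from a law $\mu$ with density $f$, and let $\eta>0$. Let $\bar f$ be the average of $f$ over the squares of a grid, chosen fine enough that $\|f-\bar f\|_1\le\eta^2/2$. The squares with $\int_Q|f-\bar f|>\eta\mu(Q)$ have total mass at most $\eta/2$. We can therefore select finitely many grid squares of positive mass, with total mass at least $1-\eta$, on each of which $\mu(\cdot\mid Q)$ is within total variation distance $\eta$ of the uniform law.

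Fix a selected square $Q$, and let $N$ be the number of cities in it. The event $N\ge(1-\eta)\mu(Q)n$ is overwhelming. Condition on $N$, and dilate the whole instance so that $Q$ has area $N$. This changes neither the optimal tours nor the numbers $m_j(x)$.

Couple the cities in $Q$ with a uniform sample $U$, independently for each city, so that each pair differs with probability at most $\eta$. With overwhelming probability, at most $2\eta N$ pairs differ. Any $i\ge1$ points of $Q$ have a tour of length at most $C\sqrt{iN}$ [15]. Hence
$$S(P\cap Q)\ge S(U)-CK\eta N,\qquad L^*(P\cap Q)\le L^*(U)+C\sqrt\eta\,N+C\sqrt N.$$
By (4) and (6), with overwhelming probability every optimal tour satisfies
$$a_j\sum_{x\in P\cap Q}m_j(x)\ge DN,\qquad D=\mathbb Eg_j-2\beta-5\varepsilon-CK\eta-C\sqrt\eta.$$

Suppose that $\gamma_j>\beta$. By Proposition 4, we can choose $\varepsilon$, then $K$, then $\eta$, so that $(1-\eta)^2D\ge2(\gamma_j-\beta)$. Summing over the selected squares and using (3), we find that the event
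$$\rho_n\ge(\gamma_j-\beta)/a_j$$
is overwhelming. If $\gamma_j\le\beta$, the corresponding term of $\Phi(\beta)$ is nonpositive and there is nothing to prove.

The cases $j=1$ and $j=3$ give the probability bound. The almost sure statement follows from the Borel–Cantelli lemma. Finally, $\Phi(\beta)\ge(0.9153-0.8810)/0.6771>1/20$. ∎

### A.2 Proof of Theorem 2

**Proof.** Dilate the unit square by $\sqrt n$, and let $U$ be the dilated sample. Lemma 3 and (3) give
$$2\sqrt n\,L(\tau)+2a_jn\rho(\tau)\ge S(U).$$
This holds for every tour if $j=1,2$, and for every relocation-optimal tour if $j=3$. For small enough $\varepsilon$, (4) and Proposition 4 show that the event $S(U)\ge2\gamma_jn$ is overwhelming. This event does not depend on $\tau$. ∎

### A.3 Proof of Lemma 3

**Proof.** The sum of the two truncated lengths is always at least $r_1+r_2$. It is at least $r_2+r_3$ when $x\not\sim y_1$. This proves the case $j=1$.

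For each tour neighbor $z$ of $x$,
$$\min\{|x-z|,r_4\}+a\nu(x,z)\ \ge\ r_4-\bigl(r_4-|x-z|-a\nu(x,z)\bigr)_+.$$
The positive part vanishes unless $z\in\{y_1,y_2,y_3\}$. So for $j=2,3$ the left side of the lemma is at least
$$g_2(x)+\sum_{i\le3,\ y_i\not\sim x}\bigl(r_4-r_i-a\nu(x,y_i)\bigr)_+.\tag{7}$$
This proves the case $j=2$.

Now suppose that the tour is relocation-optimal and that $F$ holds. If $y_2$ and $y_3$ were both adjacent to $x$, removing $x$ would save $r_2+r_3-d>2r_1$. Reinserting $x$ into an edge $y_1z$ costs $r_1+|x-z|-|y_1-z|\le2r_1$. This would shorten the tour, so $y_i\not\sim x$ for some $i\in\{2,3\}$.

By the last two conditions in (2), neither $y_2$ nor $y_3$ has $x$ as its nearest neighbor. Hence $\nu(x,y_i)=0$, and the sum in (7) is at least $r_4-r_i\ge r_4-r_3$. ∎

### A.4 Proof of Proposition 4

**Proof.** The numbers $\pi r_i^2$ are the points of a unit Poisson process on the half-line. In particular,
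$$\mathbb Er_1=\tfrac12,\qquad\mathbb Er_2=\tfrac34,\qquad\mathbb Er_3=\tfrac{15}{16},\qquad\mathbb Er_4=\tfrac{35}{32}.$$

**Step 1: the mean of $g_1$.** Conditioning on $\sqrt\pi\,r_1=s$ gives
$$\mathbb P\bigl(\sqrt\pi(r_3-r_1)>w\bigr)=\int_0^\infty2s\,e^{-(s+w)^2}(1+2sw+w^2)\,ds=(1-w^2)e^{-w^2}+\sqrt\pi\,w^3\operatorname{erfc}w.$$
Integrating over $0\le w\le\delta$, where $\delta=0.85$, we obtain
$$\mathbb Eg_1=\frac54+\frac7{16}\operatorname{erf}\delta+\frac{(\delta-2\delta^3)e^{-\delta^2}}{8\sqrt\pi}+\frac{\delta^4}4\operatorname{erfc}\delta=1.60414\ldots>2\gamma_1.$$

**Step 2: a decomposition of $\mathbb Eg_2$.** Let $y=y_1(0)$ and $s=|y|$. Let $M$ be the event $y_1(y)=0$, and put
$$X=r_4(0)-s,\qquad Y=(r_4(y)-s)_+.$$
For a nonnegative translation-invariant function $\psi$ of two points and the configuration, the Mecke equation [10, Theorem 4.1] and stationarity give
$$\mathbb E\sum_{z:\,y_1(z)=0}\psi(z,0)=\mathbb E\,\psi(0,y).$$
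Applied to mutual nearest neighbors, this shows that
$$X\text{ and }Y\text{ have the same law on }M.\tag{8}$$
Applied to the remaining pairs, it shows that
$$\mathbb E\sum_{i=2,3}\min\{r_4-r_i,\,a\nu(0,y_i)\}=\mathbb E[\min\{Y,a\};M^c].$$
Also, $\nu(0,y)$ equals $2$ on $M$ and $1$ on $M^c$. Using $(t-p)_+=t-\min\{t,p\}$, we get
$$\mathbb Eg_2=\frac{27}{16}+\mathbb E[Y;M^c]-T,\tag{9}$$
where
$$T=\mathbb E[(X-2a)_+;M]+\mathbb E[(X-a)_++(Y-a)_+;M^c].$$

**Step 3: the laws of $X$ and $Y$.** Write $X=R(1-V)$, with $R=r_4(0)$ and $V=s/R$. These variables are independent, and $\sqrt\pi R$ has density $t^7e^{-t^2}/3$. Since $V^2$ is the minimum of three independent uniform variables, $V$ has density
$$q(v)=6v(1-v^2)^2,\qquad0<v<1.$$

Let $\pi s^2A(u)$ be the area of the union of the discs $B(0,s)$ and $B(y,us)$. Then $A(u)=u^2$ for $u\ge2$. For $0\le u\le2$, with $\theta=\arccos(u/2)$,
$$A(u)=u^2+\frac{\sin2\theta+(2-u^2)\theta}{\pi},\qquad A'(u)=2u\Bigl(1-\frac\theta\pi\Bigr).$$
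Thus $A$ is increasing and convex, and $A(u)\ge u^2$. Put
$$\kappa=\frac13+\frac{\sqrt3}{2\pi}=0.608997\ldots,\qquad\lambda=A(1)=1+\kappa.$$

Given $y$, the points other than $0$ and $y$ form a Poisson process outside $B(0,s)$. Let $t_1<t_2<t_3$ be their three smallest distances from $y$. Then $M=\{t_1>s\}$ and $Y=(t_3-s)_+$. Moreover,
$$\pi s^2,\quad\pi s^2A(t_1/s),\quad\pi s^2A(t_2/s),\quad\pi s^2A(t_3/s)$$
are the first four points of a unit Poisson process on the half-line. Call the fourth one $\pi R'^2$, and put $V'=s/R'$.

The ratios of the first three points to the fourth are ordered uniform variables, independent of $R'$. The event $M$ says that the second ratio exceeds $\lambda$ times the first. Therefore $R'$ has the law of $R$ and is independent of $(V',\mathbf 1_M)$. The variable $V'$ has density $q$, and
$$\mathbb P(V'\in dv,\ M)=q_M(v)\,dv,\qquad q_M(v)=6v(1-\lambda v^2)_+^2.$$
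Expanding the squares gives
$$q(v)-q_M(v)=12\kappa v^3-6\kappa(\kappa+2)v^5+6v(\lambda v^2-1)_+^2.\tag{10}$$
Finally, $Y=R'\xi(V')$, where $\xi(v)=v\,(A^{-1}(v^{-2})-1)_+$. We have
$$0\le\xi(v)\le1-v,\qquad\text{and}\qquad\xi(v)=1-v\ \text{ for }v\le\tfrac12.\tag{11}$$

**Step 4: the main term.** For $u\ge1$, the event $t_3>us$ is the event $V'<A(u)^{-1/2}$, on which the last term of (10) vanishes. Since $s=R'V'$,
$$\mathbb E[Y;M^c]=\int_1^\infty\mathbb E\bigl[s\mathbf 1\{t_3>us\};M^c\bigr]du=\kappa\int_1^\infty h(A(u))\,du,$$
where
$$h(z)=\frac{21}8z^{-5/2}-\frac{15(\kappa+2)}{16}z^{-7/2}.$$
Differentiation shows that $h$ is decreasing on $[1.31,\infty)$ and convex on $[1.68,\infty)$.

On $[1,1.06]$ we use $h(A(u))\ge h(A(1.06))$. On each later interval $[u_0,u_1]$ of Table 2, Jensen's inequality and the convexity of $A$ show that the mean of $h\circ A$ is at least $h\bigl(\tfrac12(A(u_0)+A(u_1))\bigr)$. In each row, $z$ is the relevant argument of $h$, rounded up.

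**Table 2.** Lower bounds for the mean of $h\circ A$.

| $[u_0,u_1]$ | $A(u_1)$ | $z$ | $h(z)\ge$ |
|---|---|---|---|
| $[1,\ 1.06]$ | $1.69209\ldots$ | 1.693 | 0.3164 |
| $[1.06,\ 1.2]$ | $1.91087\ldots$ | 1.802 | 0.2908 |
| $[1.2,\ 1.4]$ | $2.28837\ldots$ | 2.100 | 0.2284 |
| $[1.4,\ 1.6]$ | $2.75087\ldots$ | 2.520 | 0.1641 |
| $[1.6,\ 1.8]$ | $3.31172\ldots$ | 3.032 | 0.1135 |
| $[1.8,\ 2]$ | $4$ | 3.656 | 0.0765 |

The table gives $\int_1^2h(A(u))\,du\ge0.176196$. The remaining integral is
$$\int_2^\infty h(u^2)\,du=\frac{21}{512}-\frac{5(\kappa+2)}{2048}>0.034645.$$
Multiplying their sum by $\kappa$, we obtain
$$\mathbb E[Y;M^c]>0.1284.\tag{12}$$

**Step 5: the term $T$.** Define the nonnegative increasing function
$$\varphi(z)=\mathbb E(Rz-a)_+=\frac z{\sqrt\pi}\int_{1.2/z}^\infty\Bigl(1+t^2+\frac{t^4}2+\frac{t^6}6\Bigr)e^{-t^2}dt.$$
It satisfies $\varphi(1/2)=0.01444\ldots$ and $\varphi(0.22)<10^{-6}$. By (8) and Step 3, the second expectation in $T$ equals
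$$\int_0^1\varphi(1-v)\,q\,dv+\int_0^1\varphi(\xi(v))\,(q-2q_M)\,dv.$$
By (11), this can be rewritten as
$$2\int_0^1\varphi(1-v)(q-q_M)\,dv+\int_{1/2}^1\bigl[\varphi(1-v)-\varphi(\xi(v))\bigr](2q_M-q)\,dv.\tag{13}$$

In the second integral, the bracket lies in $[0,\varphi(1/2)]$. The function $2q_M-q$ is positive only when $v^2<(\sqrt2-1)/(\sqrt2\lambda-1)=0.3247\ldots$. In that range it has antiderivative $(1-v^2)^3-\frac2\lambda(1-\lambda v^2)^3$. This gives $\int_{1/2}^1(2q_M-q)_+\,dv<0.017$, so the second integral in (13) is less than $0.00025$.

For the first term of (13) we use (10). The last term of (10) is supported on $v>0.78$ and has integral $\kappa^3/\lambda<1/2$. It therefore contributes at most $\varphi(0.22)<10^{-6}$. For the polynomial terms, integrating first in $v$ gives
$$\int_0^1\mathbb E\Bigl(R(1-v)-\frac w{\sqrt\pi}\Bigr)_+v^i\,dv=\frac{1}{3\sqrt\pi\,(i+1)(i+2)}\int_w^\infty t^{6-i}(t-w)^{i+2}e^{-t^2}dt.\tag{14}$$
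The integrals $J_i=\int_w^\infty(t-w)^ie^{-t^2}dt$ satisfy
$$J_0=\tfrac{\sqrt\pi}2\operatorname{erfc}w,\qquad J_1=\tfrac12e^{-w^2}-wJ_0,\qquad J_{i+1}=\tfrac i2J_{i-1}-wJ_i.$$
At $w=1.2$ we get $J_4<0.007692$, $J_5<0.008048$ and $J_6<0.009572$. By (14) and integration by parts, the polynomial terms contribute
$$\frac\kappa{\sqrt\pi}\Bigl[(1+w^2)J_4+2wJ_5+\frac{1-\kappa}3J_6\Bigr]<0.01352$$
to (13).

For the first expectation in $T$, we use $q(v)\le6v$ and (14) with $w=2.4$:
$$\mathbb E(X-2a)_+\le\frac1{3\sqrt\pi}\int_{2.4}^\infty t^5(t-2.4)^3e^{-t^2}dt=0.001004\ldots<0.00101.$$
Adding the four contributions gives $T<0.0148$. With (9) and (12),
$$\mathbb Eg_2>1.6875+0.1284-0.0148=1.8011>2\gamma_2.\tag{15}$$

**Step 6: the event $F$.** Condition on $y_3$ and $r_4$, then rotate and rescale so that $y_3=e=(1,0)$. The pair $(y_1,y_2)$ has density $2/\pi^2$ on $\{|y_1|<|y_2|<1\}$. In particular, $F$ is independent of $(r_3,r_4)$, and
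$$\mathbb Eg_3=\mathbb Eg_2+\tfrac5{32}\,\mathbb P(F).$$

Write $y_2=z$ and $\zeta(z)=|z|-|z-e|$. The first condition in (2) says that $y_1$ lies in the disc of radius $(1+\zeta)/2$ about the origin. This radius lies in $[0,|z|]$ by the triangle inequality. The second condition says that $z$ lies in the lens $\{|z|<1,\ |z-e|<1\}$.

Let $H$ be the half of the lens on which $\zeta>0$. On $H$ the third condition in (2) holds automatically. On the other half it holds whenever the angle between $y_1$ and $z$ is less than $60^\circ$, which covers one third of the disc. Reflection exchanges the two halves and changes the sign of $\zeta$. Hence
$$\mathbb P(F)\ge\frac1{2\pi}\int_H\Bigl[(1+\zeta)^2+\tfrac13(1-\zeta)^2\Bigr]dz=\frac2{3\pi}\int_H(1+\zeta+\zeta^2)\,dz.$$

The area of $H$ is $|H|=\pi/3-\sqrt3/4=0.61418\ldots$. Put
$$\sigma=\int_0^{\pi/3}\sec^3\theta\,d\theta=\sqrt3+\tfrac12\log(2+\sqrt3).$$
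Polar coordinates about $0$ and about $e$ give
$$\int_H|z|\,dz=\frac23\Bigl(\frac\pi3-\frac\sigma8\Bigr),\qquad\int_H|z-e|\,dz=\frac23\Bigl(\frac\sigma8+\frac{16}3-3\sqrt3\Bigr).$$
Thus $\int_H\zeta=0.20825\ldots$. By the Cauchy–Schwarz inequality, $\int_H\zeta^2\ge(\int_H\zeta)^2/|H|>0.0706$. It follows that $\mathbb P(F)>0.1895$. Together with (15),
$$\mathbb Eg_3>1.8011+0.0296=1.8307>2\gamma_3.\qquad∎$$
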